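\documentclass[a4paper]{revtex4}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fI}{\mathfrak{I}}

\begin{document}
\title{Secret Message Transmission under Adversarial Quantum Noise:\\ How Much Entanglement Do the Code Words Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Over a memoryless quantum channel, separable code words carry secret messages at the rate of the coherent information. We show that a jammer can destroy this property, and we determine the extent of the loss. We consider finite arbitrarily varying quantum channels (AVQCs) with input dimension $d$ and worst-case single-letter coherent information $Q_1$. The eavesdropper holds the environment, and the legal users share randomness. Separable code words always achieve the secrecy rate $(3Q_1-\log d)/2$. For every value of $Q_1$, the positive part of this bound is optimal to within one bit, even for degradable AVQCs whose secrecy and quantum capacities both equal $Q_1$. For $Q_1=p\log d$ with fixed $p>0$, the entanglement depth needed in the worst case for a secrecy rate proportional to $\log d$ is of order $1/p$. Without degradability, the secrecy capacity with separable code words can be exactly zero while $Q_1=(1/3-o(1))\log d$. For codes that are separable across known blocks of length $k$, it can be zero while $Q_1\geq(\log d)/(12k)-\log(13k)$. As applications we obtain an AVQC whose secrecy capacity with separable code words is super-activated by a second copy of itself, and corresponding bounds for compound channels.
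\end{abstract}
\maketitle

\section{Introduction}

A quantum channel may be exposed to two attacks at once. A jammer chooses, for every channel use, one channel from a known finite set, and an eavesdropper collects everything that the chosen channel leaks to its environment. Boche, Cai, Deppe, and N\"otzel \cite{BCDN} studied secret message transmission over such arbitrarily varying quantum channels (AVQCs). They compared it with entanglement transmission, which had been treated in \cite{ABBN}.

In the code definition of \cite{BCDN}, a stochastic encoder produces a classical word, and each letter is then turned into a quantum state. The code words are therefore separable across the channel uses. The symmetrizability condition of the same work refers to entangled inputs, and so does the quantum capacity. This raises a question. \emph{If an AVQC transmits quantum information at a high rate, how much entanglement do the code words need in order to transmit a secret?}

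Without a jammer, no entanglement is needed to reach the single-letter coherent information \cite{De,CWY}. For degradable channels this rate is the capacity for both tasks \cite{DS,Sm}. Entangled inputs can help on other channels, because coherent and private information are not additive \cite{LWZG,SS}, even after any fixed number of uses \cite{Cu,ES}. The private capacity can also be super-activated \cite{ZW1,GHE}, and separable inputs already suffice for that effect \cite{ER}. In all these memoryless examples, separable code words still achieve at least the single-letter coherent information.

A jammer creates a different obstacle. The channel state that is worst for the receiver need not be the one that is best for the eavesdropper, a fact familiar from classical compound wiretap channels \cite{BBS}. The quantum capacity does not suffer from this mismatch, since its formula compares receiver and environment for the same channel. We show that entanglement in the code words is what removes the mismatch. It is needed even when every channel available to the jammer, and every mixture of them, is degradable.

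Let $d$ be the input dimension and $Q_1$ the worst-case single-letter coherent information. We determine, to within one bit, the secrecy rate that separable code words can guarantee in terms of $Q_1$ and $d$. The guarantee begins at $Q_1=\frac13\log d$. Below this threshold we determine, up to an absolute factor, how many channel inputs must be entangled with one another to guarantee a rate proportional to $\log d$. The answer is $(\log d)/Q_1$. To our knowledge neither trade-off has been considered before. The lower bounds use shared randomness, which can be dropped if the AVQC is not $1$-symmetrizable. The upper bounds hold even with shared randomness, for explicit AVQCs with two channel states.

Several tools come from earlier work. The direct parts use entropic uncertainty relations \cite{CW,RB,Be} and Gaussian codes in the manner of \cite{HSW}. We analyze these codes at success probability slightly above $1/2$, as in second-order coding theory \cite{BDL,TBR}, but with estimates that depend on the channel only through $d$ and $Q_1$. The converse parts use universal cloning channels \cite{We,BHP}. They exploit the fact, known from \cite{HW}, that a channel can nearly forget every unassisted input while its coherent information is small in modulus compared with $\log d$. To prove that a capacity is exactly zero, we adapt the variance comparison of Zhu and Wang \cite{ZW2} to separable inputs.

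\section{Preliminaries}

\subsection{Basic Notations and Communication Scenario}

All Hilbert spaces are finite-dimensional, and logarithms are to base $2$. We write $S$, $I$, and $D$ for entropy, mutual information, and relative entropy, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. The input system $A$ has dimension $d\geq2$. We put $\ell:=\log d$ and $\pi:=\one/d$.

A channel $N$ from $A$ to $B$ has an adjoint $N^\dagger$ and a complementary channel $N^c$ from $A$ to the environment $E$. Its coherent information is
\[I_c(\rho,N):=S(N(\rho))-S(N^c(\rho)).\]
It is degradable if $N^c$ can be obtained by applying a channel to the output of $N$. For an ensemble of pure states with label $X$ and average $\rho$,
\begin{equation}\label{pure}
I(X;B)=I_c(\rho,N)+I(X;E)\geq I_c(\rho,N).
\end{equation}
The channel $\bigoplus_iw_i\Phi_i$ applies $\Phi_i$ with probability $w_i$ and announces $i$. Its complement is $\bigoplus_iw_i\Phi_i^c$, and its coherent information is $\sum_iw_iI_c(\rho,\Phi_i)$. The identity channel $\id$ and the trace $\tr$ are complements of each other.

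\begin{definition}
An AVQC is a finite family $\fI=\{N_\theta:\theta\in\Theta\}$ of channels from $A$ to $B$. If the jammer chooses $\theta^n$, the receiver gets the output of $N_{\theta^n}:=N_{\theta_1}\otimes\dots\otimes N_{\theta_n}$, and the eavesdropper gets the output of $N_{\theta^n}^c$. For a distribution $q$ on $\Theta$ let $N_q:=\sum_\theta q(\theta)N_\theta$, and put
\[Q_1(\fI):=\max_\rho\min_qI_c(\rho,N_q).\]
We call $\fI$ \textbf{degradable} if every $N_q$ is degradable. It is \textbf{$1$-symmetrizable} if for all states $\rho,\rho'$ there are $q,q'$ with $N_q(\rho)=N_{q'}(\rho')$.
\end{definition}

By \cite{ABBN}, the randomness assisted quantum capacity of $\fI$ is $\lim_n\frac1n\max_\rho\min_qI_c(\rho,N_q^{\otimes n})$, and deterministic codes achieve it if $\fI$ is not $1$-symmetrizable. It is thus at least $Q_1(\fI)$.

\subsection{Problem Definition and Code Concepts}

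\begin{definition}
An $(n,J)$ code consists of states $\rho_1,\dots,\rho_J$ on $A^{\otimes n}$ and a decoding measurement on $B^{\otimes n}$. It has \textbf{depth at most $k$} if every $\rho_u$ is a mixture of states, each of which is a product over some partition of $\{1,\dots,n\}$ into blocks of size at most $k$. It is a \textbf{$k$-block code} if one partition serves for all terms of all code words.
\end{definition}

The first notion is the usual entanglement depth, also called $k$-producibility \cite{GTB}. Depth $\infty$ means no restriction.

\begin{definition}
A randomness assisted code is a probability distribution on $(n,J)$ codes. Let $U$ be the uniformly distributed message and $P_e$ the average decoding error. A secrecy rate $R$ is achievable if there are such codes with $\liminf\frac1n\log J\geq R$ and
\[\max_{\theta^n}\E\,P_e\to0,\qquad\max_{\theta^n}\E\,I(U;E^n)\to0,\]
where $\E$ is the average over the code. The supremum of the achievable rates is denoted by $C_s^{(k)}(\fI,r)$ for codes of depth at most $k$, and by $C_s^{[k]}(\fI,r)$ for $k$-block codes. For deterministic codes of depth at most $k$ it is denoted by $C_s^{(k)}(\fI)$.
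\end{definition}

As in \cite{BCDN}, the realization of the code is known to the eavesdropper but not to the jammer. All three capacities are non-decreasing in $k$. We have $C_s^{[k]}(\fI,r)\leq C_s^{(k)}(\fI,r)$, with equality for $k=1$. The codes defined in \cite{BCDN} are those of depth one.

\section{Main Results}

The first theorem concerns separable code words.

\begin{theorem}\label{sep}
1) Every AVQC satisfies
\[C_s^{(1)}(\fI,r)\geq\frac{3Q_1(\fI)-\log d}{2}.\]
2) For every $d\geq2$ and $0<p\leq1$ there is a degradable AVQC with two states such that
\begin{equation}\label{full}
Q_1(\fI)=C_s^{(\infty)}(\fI)=C_s^{(\infty)}(\fI,r)=p\log d
\end{equation}
and
\[C_s^{(1)}(\fI,r)\leq\max\Big\{0,\frac{3Q_1(\fI)-\log d}{2}\Big\}+1.\]
\end{theorem}

The second theorem gives the order of the required depth. For $Q_1=p\log d\geq1$, depth $\lceil1000/p\rceil$ always yields a rate proportional to $\log d$, whereas a depth of at most $1/(6p)$ may yield no more than two bits.

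\begin{theorem}\label{depth}
1) If $Q_1:=Q_1(\fI)\geq1$ and $k\geq1000(\log d)/Q_1$, then
\[C_s^{(k)}(\fI,r)\geq C_s^{[k]}(\fI,r)\geq\frac{Q_1}{400}\min\Big\{1,\frac{\sqrt k\,Q_1}{\log d}\Big\}.\]
Moreover, $\lim_{k\to\infty}C_s^{[k]}(\fI,r)\geq Q_1(\fI)$ for every AVQC.

2) For every $d\geq2$, $k\geq1$, and $0<p\leq1/(6k)$ there is a degradable AVQC with two states that satisfies (\ref{full}) and
\[C_s^{(k)}(\fI,r)\leq2.\]
\end{theorem}

\begin{remark}
In the examples of both theorems, $I_c(\rho,N_q)=pS(\rho)$ for all $\rho$ and $q$. The quantum capacity of $\fI$ is therefore $p\log d$. Each memoryless channel $N_q$ also has secrecy capacity $p\log d$, and attains it with separable code words built from any orthonormal basis. The need for entanglement comes only from the uncertainty about the channel state.
\end{remark}

If degradability is dropped, the remaining bits can be removed as well.

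\begin{theorem}\label{zero}
1) For every $d>8$ there is an AVQC with two states such that
\[C_s^{(1)}(\fI,r)=0\quad\text{and}\quad C_s^{(\infty)}(\fI)\geq Q_1(\fI)\geq\tfrac13\log d-\log(1+\log d)-1.\]
2) For every $d\geq2$ and $k\geq1$ there is an AVQC with two states such that
\[C_s^{[k]}(\fI,r)=0\quad\text{and}\quad C_s^{(\infty)}(\fI)\geq Q_1(\fI)\geq\frac{\log d}{12k}-\log(13k).\]
\end{theorem}

By Theorem \ref{sep}, the constant $\frac13$ cannot be increased. By Theorem \ref{depth}, the order $1/k$ cannot be improved. None of our examples is $1$-symmetrizable.

\begin{corollary}\label{super}
The AVQC of Theorem \ref{zero}, 1) super-activates itself. With $\fI\otimes\fI:=\{N_\theta\otimes N_{\theta'}:\theta,\theta'\in\Theta\}$ we have $C_s^{(1)}(\fI,r)=0$ and
\[C_s^{(1)}(\fI\otimes\fI)\geq\tfrac49\log d-O(\log\log d).\]
Here a letter of $\fI\otimes\fI$ may be entangled between the two factors.
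\end{corollary}

In the compound channel generated by $\fI$, the jammer is restricted to constant sequences $\theta^n$.

\begin{corollary}\label{comp}
For a finite compound channel, the lower bounds of Theorems \ref{sep} and \ref{depth} hold with $\max_\rho\min_\theta I_c(\rho,N_\theta)$ in place of $Q_1$, and they are achieved by deterministic codes of depth one and of depth at most $k$, respectively. All statements about the examples in Theorems \ref{sep}, \ref{depth}, and \ref{zero} remain true for the compound channels that they generate.
\end{corollary}

\section{Characterization of the Required Entanglement}

\subsection{Previous Works and Coding Tools}

We use the following known results.

\begin{enumerate}
\item[(F1)] Let $\{(W_s,V_s)\}$ be a finite arbitrarily varying classical-quantum wiretap channel and $P$ an input distribution. With $\chi$ denoting the Holevo quantity, the secrecy rate $\min_q\chi(P;W_q)-\max_s\chi(P;V_s)$ is achievable by randomness assisted codes. This is the coding theorem of \cite{BCDN2}, evaluated on product distributions.
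\item[(F2)] Let $X$ and $\hat X$ be the outcomes of measuring an $M$-dimensional system $R$ in an orthonormal basis and in its Fourier transform. Every state on $RBE$ satisfies \cite{RB,Be}
\[S(X|E)+S(\hat X|E)\geq\log M+S(R|E),\qquad S(X|E)+S(\hat X|B)\geq\log M.\]
\item[(F3)] For operators $\alpha,\beta\geq0$ and $0\leq T\leq\one$, with inverses taken on the support \cite{Ch},
\[\tr\big[\alpha(\alpha+\beta)^{-1/2}\beta(\alpha+\beta)^{-1/2}\big]\leq\tr\alpha(\one-T)+\tr\beta T.\]
\item[(F4)] Let $Y_i$ be independent centered random variables with total variance $v^2>0$. The distribution function of $\sum_iY_i/v$ differs from the standard normal one by at most $\sum_i\E|Y_i|^3/v^3$ \cite{vB}.
\item[(F5)] If $N$ is degradable, every ensemble on $A^{\otimes n}$ satisfies $I(U;B^n)-I(U;E^n)\leq n\max_\rho I_c(\rho,N)$ \cite{DS,Sm}.
\end{enumerate}

We first put (F1) into the form that we need. The random partition below prevents the jammer from correlating his choices within a block.

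\begin{lemma}\label{coding}
Let $G$ be a random variable with finitely many values. For each value $g$ let $\{P(x|g),\rho_{x,g}\}$ be a finite ensemble on $A^{\otimes k}$. Then
\[k\,C_s^{[k]}(\fI,r)\geq\min_qI(X;B^k|G)_{N_q^{\otimes k}}-\max_{\theta^k}I(X;E^k|G)_{N_{\theta^k}}.\]
\end{lemma}

\begin{proof}
Denote the minimum by $b$ and the maximum by $e$. Let $F$ be a random function, independent of $G$, whose values $F(g)$ are drawn independently from $P(\cdot|g)$. With $X=F(G)$ we have $I(F;B^kG)=I(X;B^k|G)$, and likewise for $E^k$.

For $n=mk$ we define a classical-quantum wiretap channel with input $(f_1,\dots,f_m)$ and state set $\Theta^n$. It draws independent copies $G_1,\dots,G_m$ of $G$ and a uniformly random arrangement $\Pi$ of the $n$ positions into $m$ ordered $k$-tuples. It places $\rho_{f_j(G_j),G_j}$ on the $j$-th tuple and applies $N_{\theta^n}$. Both parties receive $(\Pi,G^m)$ in addition to their quantum outputs. If $(\Pi,G^m)$ is taken from the shared randomness, a code for this channel becomes a randomness assisted $k$-block code for $\fI$ with the same error and the same leakage.

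We use independent inputs $F_1,\dots,F_m$. The eavesdropper's Holevo quantity is at most $me$ for every $\theta^n$. Now let $\theta^n$ have an arbitrary distribution, and let $t$ be its type. Since the $F_j$ are independent,
\[I(F^m;\Pi G^mB^n)\geq\sum_{j=1}^mI(F_j;G_jB_{(j)}|t)-|\Theta|\log(n+1),\]
where $B_{(j)}$ is the output on the $j$-th tuple. Given $t$, the channel states on this tuple form a sample without replacement. Their law is within total variation distance $k^2/n$ of $t^{\otimes k}$. By uniform continuity, the right-hand side is at least $mb-o(m)$, uniformly in the distribution of $\theta^n$. We apply (F1) and let $m\to\infty$.
\end{proof}

The next lemma is Ahlswede's elimination technique \cite{Ah}.

\begin{lemma}\label{elim}
If $\fI$ is not $1$-symmetrizable, then $C_s^{(k)}(\fI)=C_s^{(k)}(\fI,r)$ for $1\leq k\leq\infty$.
\end{lemma}

\begin{proof}
Draw $n^4$ codes independently from a randomness assisted code. The errors lie in $[0,1]$ and the leakages in $[0,n\ell]$. By Hoeffding's inequality and a union bound over $\Theta^n$, there is a sample whose averages exceed the expectations by $o(1)$ for all $\theta^n$.

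By assumption there are states $\rho,\rho'$ for which the compact convex sets $\{N_q(\rho)\}_q$ and $\{N_q(\rho')\}_q$ are disjoint. Some binary measurement separates these sets with a positive gap. Repeating $\rho$ or $\rho'$ a total of $\lceil\sqrt n\rceil$ times thus transmits one bit with error $2^{-\Omega(\sqrt n)}$ under every state sequence.

The sender picks one of the $n^4$ codes at random, transmits its index in this way, and then uses that code. The prefix has length $o(n)$ and does not increase the depth. The leakage is at most that of an eavesdropper who knows the index, which is the sample average.
\end{proof}

All our upper bounds use the following observation.

\begin{lemma}\label{conv}
Fix $\theta,\theta'\in\Theta$ and $c\geq0$. Suppose that every code in a given class satisfies
\[I(U;B^n)_{N_\theta^{\otimes n}}\leq I(U;E^n)_{N_{\theta'}^{\otimes n}}+nc.\]
Then the randomness assisted secrecy capacity of this class is at most $c$, even for the compound channel.
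\end{lemma}

\begin{proof}
By Fano's inequality, $(1-\E P_e)\log J-1\leq\E I(U;B^n)\leq\E I(U;E^n)+nc$.
\end{proof}

\subsection{Proof of the Direct Parts}

\begin{proof}[Proof of Theorem \ref{sep}, 1)]
Let $\rho$ attain $Q_1$, and purify it with a $d$-dimensional system $R$. A fair bit $G$ decides whether $R$ is measured in its eigenbasis or in the Fourier basis. Each choice yields an ensemble of pure states with average $\rho$. By (\ref{pure}), the receiver's information given $G$ is at least $Q_1$ for every $N_q$.

The two outcomes $X$ and $\hat X$ have entropies $S(\rho)$ and $\ell$. In the channel state $\theta$ we have $S(R|E)=I_c(\rho,N_\theta)\geq Q_1$. By (F2), the eavesdropper's information given $G$ is
\[\tfrac12\big(I(X;E)+I(\hat X;E)\big)\leq\tfrac12\big(S(\rho)-S(R|E)\big)\leq\tfrac12(\ell-Q_1).\]
Lemma \ref{coding} with $k=1$ gives the claim.
\end{proof}

For larger depth we write the coherent information as the mean of a classical random variable. Let $V$ be an isometric extension of $N$ and $\omega=V\rho V^*$. Choose eigenbases $\{|i\rangle\}$ of $\omega_B$ and $\{|j\rangle\}$ of $\omega_E$, with eigenvalues $\lambda_i$ and $\mu_j$. Draw $(i,j)$ with probability $\langle ij|\omega|ij\rangle$, and put
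\[Z(\rho,N):=\log(\mu_j/\lambda_i).\]
For a product state and a product channel we use product bases. Then $Z$ is a sum of independent terms.

\begin{lemma}\label{tails}
We have $\E Z=I_c(\rho,N)$, $\E2^{Z}\leq d$, and $\E2^{-Z}\leq d$.
\end{lemma}

\begin{proof}
The marginal laws of $i$ and $j$ are $\lambda$ and $\mu$, which gives the mean. Let $\phi$ purify $\omega$ on $RBE$, with $\dim R=d$. Since $\omega_E\phi=\omega_{RB}\phi$,
\[\E2^Z=\langle\phi|\omega_B^{-1}\omega_E|\phi\rangle=\tr\big(\omega_{RB}\,\omega_B^{-1}\omega_{RB}\big).\]
Averaging over the $d^2$ Weyl operators on $R$ shows that $\omega_{RB}\leq d\,\one_R\otimes\omega_B$. Hence $\omega_{RB}^{1/2}\omega_B^{-1}\omega_{RB}^{1/2}\leq d\one$, and $\E2^Z\leq d$. Exchanging $B$ and $E$ gives the last bound.
\end{proof}

\begin{lemma}\label{oneshot}
Fix a state $\rho$, integers $k,M\geq1$, and real numbers $a,f$. Suppose that every product $N=N_{q_1}\otimes\dots\otimes N_{q_k}$ satisfies
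\[\Pr\big[Z(\rho^{\otimes k},N)\geq\log M+a\big]-2^{2-a}\geq f.\]
Then $k\,C_s^{[k]}(\fI,r)\geq(2f-1)\log M-2$.
\end{lemma}

\begin{proof}
\emph{i) The ensemble.} Let $g_1,\dots,g_M$ be independent circular complex Gaussian vectors with covariance $\rho^{\otimes k}$. The variable $w=\frac1M\sum_x\|g_x\|^2$ has mean one. Under the law with density $w$ relative to the Gaussian law, define the random unit vector
\[G:=(Mw)^{-1/2}\sum_x|x\rangle_R\otimes g_x.\]
Measuring $R$ in the basis $\{|x\rangle\}$ gives an ensemble with label $X$. Measuring it in the Fourier basis gives an ensemble with label $\hat X$. The Fourier transform of $(g_1,\dots,g_M)$ preserves both the Gaussian law and $w$. Therefore $S(X|B^kG)=S(\hat X|B^kG)$ for every channel.

\emph{ii) Decoding.} Fix a product channel $N$, with $V,\omega,\lambda_i,\mu_j$ as above. Put $\beta_x=N(|g_x\rangle\langle g_x|)$ and $\beta=\sum_x\beta_x$. The receiver guesses $X$ with the operators $\beta^{-1/2}\beta_x\beta^{-1/2}$. In the average error $\varepsilon$, the density $w$ cancels the normalization of $G$. Writing $\E$ for the Gaussian expectation, we get by symmetry
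\[\varepsilon=\E\tr\big[\beta_1\beta^{-1/2}(\beta-\beta_1)\beta^{-1/2}\big].\]
By (F3) and independence, every projector $T$ that depends only on $g_1$ satisfies
\begin{equation}\label{err}
\varepsilon\leq1-\E\tr\beta_1T+M\,\E\tr\omega_BT.
\end{equation}

For integers $b\geq0$ let $\Pi_b$ project onto the $|i\rangle$ with $2^{-b-1}<\lambda_i\leq2^{-b}$. Let $\Pi_b'$ project onto the $|j\rangle$ with $\mu_j>M2^{a-b-1}$. Let $T_b\leq\Pi_b$ project onto the support of the $B$-marginal of $(\Pi_b\otimes\Pi_b')Vg_1$, and put $T=\sum_bT_b$. Then
\[\E\tr\beta_1T\geq\sum_b\E\|(T_b\otimes\Pi_b')Vg_1\|^2=\sum_b\tr\omega(\Pi_b\otimes\Pi_b')\geq\Pr[Z\geq\log M+a].\]
The rank of $T_b$ is at most that of $\Pi_b'$. Summing a geometric series gives
\[\tr\omega_BT\leq\sum_j\ \sum_{b:\,2^{-b}<2^{1-a}\mu_j/M}2^{-b}\leq\frac{2^{2-a}}{M}.\]
Thus (\ref{err}) yields $\varepsilon\leq1-f$. By Fano's inequality,
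\[S(X|B^kG)=S(\hat X|B^kG)\leq1+(1-f)\log M.\]

\emph{iii) Secrecy.} We apply this bound to $X$ for the channel $N_q^{\otimes k}$, and to $\hat X$ for the channel $N_{\theta^k}$. The second inequality of (F2) then gives $S(X|E^kG)\geq f\log M-1$ for every $\theta^k$. Hence, for all $q$ and $\theta^k$,
\[I(X;B^k|G)_{N_q^{\otimes k}}-I(X;E^k|G)_{N_{\theta^k}}\geq(2f-1)\log M-2.\]
For a fixed value of $G$, both informations are jointly continuous in this value and in $q$, and these range over compact sets. Rounding $G$ to a finite net therefore costs arbitrarily little. Lemma \ref{coding} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{depth}, 1)]
Let $\rho$ attain $Q_1$, and fix a product channel as in Lemma \ref{oneshot}. Then $Z=\sum_{i=1}^kZ_i$ with independent terms and $Q_1\leq\E Z_i\leq\ell$. Put $Y_i=Z_i-\E Z_i$ and $\xi_i=\max\{0,|Z_i|-\ell\}$. Lemma \ref{tails} gives $\Pr[\xi_i>x]\leq2^{1-x}$, so $\E\xi_i^2\leq9$ and $\E\xi_i^3\leq37$. We have $|Y_i|\leq2\ell+\xi_i$, so $|Y_i|>4\ell$ implies $|Y_i|\leq2\xi_i$. Consequently
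\begin{equation}\label{mom}
v^2:=\sum_i\E Y_i^2\leq k(\ell+3)^2\leq16k\ell^2,\qquad\sum_i\E|Y_i|^3\leq4\ell v^2+300k.
\end{equation}

For the limit statement we may assume $Q_1>0$. Take a small $\epsilon>0$, $M=\lfloor2^{k(Q_1-2\epsilon)}\rfloor$, and $a=k\epsilon$. By (\ref{mom}) and Chebyshev's inequality, Lemma \ref{oneshot} applies with $f\to1$. Thus the limit is at least $Q_1-2\epsilon$.

Now let $Q_1\geq1$ and $k\geq1000\ell/Q_1$. Put
\[t=\frac{kQ_1}{2},\qquad a=\frac t2,\qquad M=\lfloor2^{t/2}\rfloor,\qquad u=\min\Big\{1,\frac{\sqrt k\,Q_1}{\ell}\Big\}.\]
Then $k\geq1000$, $t\geq500\ell$, and $t\geq k/2$. The event $\sum_iY_i\geq-t$ implies $Z\geq\log M+a$. If $v\leq t/2$, this event has probability at least $3/4$ by Chebyshev's inequality.

If $v>t/2$, then $300k/v^2\leq4800/k\leq5\ell$. By (\ref{mom}), the error term in (F4) is at most $9\ell/v$. The standard normal distribution function is at least $\frac12+\frac x5$ for $0\leq x\leq2$. The event therefore has probability at least
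\[\frac12+\frac{t/5-9\ell}{v}\geq\frac12+\frac{t}{8v}\geq\frac12+\frac{u}{64}.\]
The last bound thus holds in both cases.

Since $u\geq k^{-1/2}$, we have $2^{2-a}\leq2^{2-k/4}\leq u/256$. So Lemma \ref{oneshot} applies with $f=\frac12+\frac{3u}{256}$. Finally, $\log M\geq kQ_1/5$ and $ukQ_1\geq1000$, which gives
\[k\,C_s^{[k]}(\fI,r)\geq\frac{3}{640}ukQ_1-2\geq\frac{ukQ_1}{400}.\qedhere\]
\end{proof}

\subsection{Construction of the Channels}

Let $\mathcal F_m$ be the space of $m$ bosons in $d$ modes, with dimension $D_m=\binom{d+m-1}{m}$. We write $|\mathbf n\rangle$ for its occupation basis and $a_i^*$ for the creation operators. Put $\nu=m/d$. The map
\[|i\rangle\mapsto\frac{1}{\sqrt{(1+\nu)D_m}}\sum_{\mathbf n}|\mathbf n\rangle\otimes a_i^*|\mathbf n\rangle\]
is an isometry from $A$ into $\mathcal F_m\otimes\mathcal F_{m+1}$. Let $\Gamma_m(X):=\sum_{ij}X_{ij}a_i^*a_j$, acting on $\mathcal F_m$. The map $\Gamma_m$ is completely positive. The two marginals of the isometry are
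\begin{equation}\label{K}
K(X)=\frac{\tr(X)\one+\Gamma_m(X^{\mathsf T})}{(1+\nu)D_m},\qquad K^c(X)=\frac{d\,\Gamma_{m+1}(X)}{(m+1)D_{m+1}}.
\end{equation}
Here $K^c$ is the universal cloner with $m+1$ outputs. Both channels map $\pi$ to the maximally mixed state, so
\begin{equation}\label{IcK}
I_c(\pi,K^c)=-I_c(\pi,K)=\log\frac{d+m}{m+1}\geq0.
\end{equation}
For an operator $Y$ on a space of dimension $D$ we write $\|Y\|_\tau^2:=\tr(Y^*Y)/D$.

\begin{lemma}\label{clone}
Put $\kappa(K)=\frac{\nu}{1+\nu}$ and $\kappa(K^c)=\frac{d(d+m+1)}{(d+1)(m+1)}$.

1) Let $\Phi\in\{K,K^c\}$ have output dimension $D$. Then $D\Phi(X)=\tr(X)\one+\Psi(X)$ for a linear map $\Psi$ with $\tr\Psi(X)=0$ and $\|\Psi(X)\|_\tau^2\leq\kappa(\Phi)\|X\|_2^2$.

2) For $\Phi_1,\dots,\Phi_j\in\{K,K^c\}$ and every state $\rho$ on $A^{\otimes j}$,
\[D\Big(\big(\textstyle\bigotimes_i\Phi_i\big)(\rho)\,\Big\|\,\bigotimes_i\Phi_i(\pi)\Big)\leq\sum_i\log\big(1+\kappa(\Phi_i)\big).\]

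3) Every state $\rho$ on $A^{\otimes j}$ satisfies $K^{\otimes j}(\rho)\geq(1+\nu)^{-j}\,\one/D_m^j$.
\end{lemma}

\begin{proof}
1) Let $X_0=X-\tr(X)\pi$. By (\ref{K}), $\Psi(X)$ equals $\Gamma_m(X_0^{\mathsf T})/(1+\nu)$ for $K$ and $d\,\Gamma_{m+1}(X_0)/(m+1)$ for $K^c$. Both are traceless. By Schur's lemma, $\|\Gamma_m(X_0)\|_\tau^2=c_m\|X_0\|_2^2$ on traceless matrices. Taking $X_0=|1\rangle\langle2|$ shows that $c_m$ is the mean of $n_2(n_1+1)$ over the occupation basis. Thus
\[c_m=\frac md+\frac{m(m-1)}{d(d+1)}=\frac{m(m+d)}{d(d+1)},\]
and both bounds follow.

2) Let $\sigma$ be the output state, $D$ its dimension, and $\rho_T$ the marginal of $\rho$ on $T\subset\{1,\dots,j\}$. Then $D\sigma=\sum_T(\bigotimes_{i\in T}\Psi_i)(\rho_T)\otimes\one$. The terms are mutually orthogonal, and $\|\rho_T\|_2\leq1$. Hence $D\tr\sigma^2=\|D\sigma\|_\tau^2\leq\prod_i(1+\kappa(\Phi_i))$. The claim follows from $S(\sigma)\geq-\log\tr\sigma^2$.

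3) By (\ref{K}), $(1+\nu)^jD_m^jK^{\otimes j}(\rho)=\sum_T\Gamma_m^{\otimes T}(\rho_T^{\mathsf T})\otimes\one$. Every term is positive semidefinite, and the term $T=\emptyset$ is $\one$.
\end{proof}

All our examples have the same form. For a channel $\Phi$, a number $0<p\leq1$, and an integer $k\geq1$, put
\[\gamma=\frac{1-p}{2k},\qquad s=(1-p)\Big(1-\frac1k\Big).\]
Let $\fI(\Phi,p,k)$ consist of the channels
\begin{equation}\label{family}
N_1=p\,\id\oplus(1-p)\Phi,\qquad N_2=(p+\gamma)\,\id\oplus\gamma\tr\oplus\,s\,\Phi^c,
\end{equation}
with outputs in orthogonal subspaces. Thus the receiver learns $\theta$. In state $2$ the eavesdropper's channel is
\[N_2^c=(p+\gamma)\tr\oplus\,\gamma\,\id\oplus s\,\Phi.\]
The exchange of a channel with its complement also occurs in the super-activation example of \cite{BCDN}. Here it is arranged so that the coherent information stays large:
\begin{equation}\label{Ic}
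I_c(\rho,N_q)=pS(\rho)+\big(q(1)(1-p)-q(2)s\big)I_c(\rho,\Phi).
\end{equation}
The equation $N_q(\rho)=N_{q'}(\rho')$ forces $q=q'$ and then $\rho=\rho'$. So $\fI$ is not $1$-symmetrizable. Lemma \ref{elim} and Theorem \ref{depth}, 1) give
\begin{equation}\label{unres}
C_s^{(\infty)}(\fI)=C_s^{(\infty)}(\fI,r)\geq Q_1(\fI).
\end{equation}

We shall compare the receiver in state $1$ with the eavesdropper in state $2$. Consider a block of $j\leq k$ positions and a subset $T$ of size $t\geq1$. We say that a party sees \emph{pattern $T$} if its branch is $\id$ on $T$ and $\Phi$ on the rest of the block. This has probability $b_T=p^t(1-p)^{j-t}$ for the receiver and $e_T=\gamma^ts^{j-t}$ for the eavesdropper. With the convention $0^0=1$, put
\[\alpha_k:=\frac1{2k}\Big(1-\frac1k\Big)^{k-1}\geq\frac1{2ek}.\]
Since $j-t\leq t(k-1)$, we have $e_T\geq(1-p)^j\alpha_k^t$. If $p/(1-p)\leq\alpha_k$, it follows that
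\begin{equation}\label{w}
w_T:=\frac{e_T-b_T}{(1-p)^j}\geq\Big(\alpha_k-\frac p{1-p}\Big)^t\geq0.
\end{equation}

\subsection{Proof of the Converse Parts}

\begin{proof}[Proof of Theorem \ref{sep}, 2) and Theorem \ref{depth}, 2)]
\emph{i) The channel.} Take $m=d^2-1$, so that $\kappa(K)\leq\kappa(K^c)=1$. Let $\Phi=\frac12K\oplus\frac12K^c$ and $\fI=\fI(\Phi,p,k)$, where $k=1$ for Theorem \ref{sep}. Up to a relabeling of its branches, $\Phi$ equals its complement. The receiver obtains $N_1^c$ from $N_1$ by discarding the output of the branch $\id$. He obtains $N_2^c$ from $N_2$ by discarding it with probability $p/(p+\gamma)$. Since he knows $\theta$, every $N_q$ is degradable.

By (\ref{Ic}), $I_c(\rho,N_q)=pS(\rho)$. Now (\ref{full}) follows from (\ref{unres}), (F5), and Lemma \ref{conv} with $\theta=\theta'=1$. Averaging Lemma \ref{clone}, 2) over the branches of $\Phi$ gives
\begin{equation}\label{onebit}
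D\big(\Phi^{\otimes j}(\rho)\,\|\,\Phi(\pi)^{\otimes j}\big)\leq j\quad\text{for all $j$ and $\rho$.}
\end{equation}

\emph{ii) The receiver in state $1$.} Fix a code of depth at most $k$. Let $X$ specify the message together with the term of the mixture that is sent. Given $X$, the input is a product over a partition $\mathcal P_X$. Let $T$ be the set of positions at which the branch $\id$ occurs, and let $\Lambda$ be the union of the blocks of $\mathcal P_X$ that meet $T$. Put $Y=(T,\Lambda,B_\Lambda)$. Given $(X,T,\Lambda)$, the systems $B_\Lambda$ and $B_{\Lambda^c}$ are in a product state. Therefore
\[I(U;B_{\Lambda^c}|Y)\leq I(XB_\Lambda;B_{\Lambda^c}|T\Lambda)=I(X;B_{\Lambda^c}|T\Lambda)\leq n.\]
The last step uses (\ref{onebit}), since $\Phi$ acts on all of $\Lambda^c$. Hence
\begin{equation}\label{bob}
I(U;B^n)\leq I(U;Y)+n.
\end{equation}

\emph{iii) The eavesdropper in state $2$, for Theorem \ref{sep}.} Here $\Lambda=T$ and $Y=(T,A_T)$. The eavesdropper receives each input independently with probability $\gamma=(1-p)/2$. If $p\leq\gamma$, she produces $Y$ by discarding some of them, so $I(U;Y)\leq I(U;E^n)$.

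If $p>\gamma$, split $T$ at random into $T'$ and $T''$, where $T'$ contains each position independently with probability $\gamma$. Given $X$ the input is a product, so
\[I(U;A_{T''}|A_{T'}T'T'')\leq I(X;A_{T''}|T'T'')\leq n(p-\gamma)\ell.\]
Thus $I(U;Y)\leq I(U;E^n)+n(p-\gamma)\ell$. Since $p-\gamma=(3p-1)/2$, inequality (\ref{bob}) and Lemma \ref{conv} prove Theorem \ref{sep}, 2).

\emph{iv) The eavesdropper in state $2$, for Theorem \ref{depth}.} We have $p/(1-p)\leq1/(6k-1)\leq\alpha_k$. Indeed, $\alpha_1=\frac12$, and $6k-1\geq2ek$ for $k\geq2$. So (\ref{w}) holds.

We introduce a helper who knows $X$ and the eavesdropper's branches. He treats the blocks of $\mathcal P_X$ independently. If she sees pattern $T_0$ on a block, he selects that block with probability $b_{T_0}/e_{T_0}\leq1$. He selects no other blocks. Let $\Lambda'$ be the union of the selected blocks, and let $T'$ be the set of her $\id$ positions in $\Lambda'$.

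Given $X$, the pair $(T',\Lambda')$ has the law of $(T,\Lambda)$. Her channel is $\id$ on $T'$ and $\Phi$ on $\Lambda'\setminus T'$. So $(U,T',\Lambda',E_{\Lambda'})$ is in the same state as $(U,Y)$. The set $T'$ is determined by $\Lambda'$ and $E^n$, and $\Lambda'$ is classical with at most $2^n$ values. Therefore
\[I(U;Y)\leq I(U;E^n\Lambda')\leq I(U;E^n)+n.\]
Together with (\ref{bob}) and Lemma \ref{conv}, this gives $C_s^{(k)}(\fI,r)\leq2$.
\end{proof}

For Theorem \ref{zero} we need a comparison without additive loss. The passage from second moments to relative entropy in the next lemma follows \cite{ZW2}; see also \cite{LR}. In \cite{ZW2} the hypothesis is imposed with an arbitrary reference system. We impose it without one, and obtain a conclusion for separable inputs only.

\begin{lemma}\label{lift}
For each $b$ in a finite set, let $W_b$ and $L_b$ be channels on a system $A_b$. Suppose that there is a linear map $\mathcal J_b$ with $\mathcal J_b(Y^*)=\mathcal J_b(Y)^*$, $L_b^\dagger\circ\mathcal J_b=W_b^\dagger$, and
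\begin{equation}\label{var}
\tr L_b(\rho)\mathcal J_b(Y)^*\mathcal J_b(Y)\leq\tr W_b(\rho)Y^*Y
\end{equation}
for all states $\rho$ and all operators $Y$. Put $W=\bigotimes_bW_b$ and $L=\bigotimes_bL_b$. Then every finite ensemble of states that are separable across the $A_b$ has at least as much Holevo information at the output of $L$ as at the output of $W$.
\end{lemma}

\begin{proof}
Inequality (\ref{var}) compares two positive semidefinite forms in $Y$. Such inequalities are preserved under tensor products. So (\ref{var}) holds for $W$, $L$, and $\mathcal J=\bigotimes_b\mathcal J_b$ on product states, and by linearity on separable states. Replacing $Y$ by $Y^*$ gives the same inequality with the factors in the opposite order.

For $t>0$, a state $\sigma$ with eigenvalues $\lambda_i$, and a Hermitian $\Delta$ supported on the support of $\sigma$, put
\[h_t(\sigma,\Delta):=\sup_Y\big\{2\operatorname{Re}\tr\Delta Y-\tr\sigma(Y^*Y+tYY^*)\big\}=\sum_{i,j}\frac{|\Delta_{ij}|^2}{\lambda_j+t\lambda_i}.\]
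The sum is taken in an eigenbasis of the support. We have
\[\int_0^\infty\frac{dt}{(1+t)(\lambda_j+t\lambda_i)}=\frac{\ln\lambda_i-\ln\lambda_j}{\lambda_i-\lambda_j},\]
which is the kernel of the Hessian of $\tr\sigma\ln\sigma$. Let $\rho$ be a state supported on the support of $\sigma$, and put $\Delta=\rho-\sigma$. Taylor's formula gives
\begin{equation}\label{taylor}
D(\rho\|\sigma)=\frac1{\ln2}\int_0^1\!\int_0^\infty\frac{1-x}{1+t}\,h_t(\sigma+x\Delta,\Delta)\,dt\,dx.
\end{equation}

Now let $\rho$ be a member of the ensemble and $\sigma$ its average. Each $\sigma_x=\sigma+x\Delta$ with $0\leq x<1$ is separable. Using $\mathcal J(Y)$ as a trial operator shows that
\[h_t(W(\sigma_x),W(\Delta))\leq h_t(L(\sigma_x),L(\Delta)).\]
By (\ref{taylor}), $D(W(\rho)\|W(\sigma))\leq D(L(\rho)\|L(\sigma))$. Averaging over the ensemble proves the lemma.
\end{proof}

\begin{lemma}\label{exact}
If $\frac p{1-p}<\alpha_k$ and $\nu(1+\nu)^{k-1}\leq\alpha_k-\frac p{1-p}$, then $C_s^{[k]}(\fI(K,p,k),r)=0$.
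\end{lemma}

\begin{proof}
Fix a $k$-block code and one of its blocks, of size $j\leq k$. In state $1$ the receiver's channel on this block is
\[W=\bigoplus_{T\neq\emptyset}b_T\big(\id^{\otimes T}\otimes K^{\otimes T^c}\big)\ \oplus\ (1-p)^jK^{\otimes j}.\]
In state $2$ the eavesdropper processes her output as follows. If she sees a pattern $T\neq\emptyset$, she keeps everything with probability $b_T/e_T$, and otherwise she keeps only $A_T$. In every other case she discards her output. She records her action and obtains the channel
\[L=\bigoplus_{T\neq\emptyset}b_T\big(\id^{\otimes T}\otimes K^{\otimes T^c}\big)\ \oplus\ (1-p)^jL_0,\qquad L_0=\bigoplus_Tw_T\tr_{T^c}.\]
Here $w_T>0$ is given by (\ref{w}) for $T\neq\emptyset$, and $w_\emptyset$ is the remaining probability.

We construct a map $\mathcal J_0$ as in Lemma \ref{lift} for the pair $(K^{\otimes j},L_0)$. Every operator on $\mathcal F_m^{\otimes j}$ has an orthogonal decomposition
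\[Y=c\one+Y_0,\qquad Y_0=\sum_{T\neq\emptyset}Y_T,\]
where $Y_T$ has zero partial trace at each position in $T$ and acts as the identity elsewhere. Since $K^\dagger$ is unital, $(K^\dagger)^{\otimes j}(Y_T)=O_T\otimes\one$ for an operator $O_T$ on $A_T$. In the expansion of Lemma \ref{clone}, only the term $\Psi^{\otimes T}$ has a non-zero inner product with $Y_T$. By duality,
\[\|O_T\|_\infty^2\leq\|O_T\|_2^2\leq\kappa(K)^{|T|}\|Y_T\|_\tau^2.\]
Let $\mathcal J_0(Y)$ equal $c\one+O_T/w_T$ on the branch $T\neq\emptyset$ of $L_0$, and $c$ on the branch $\emptyset$. This map is linear and commutes with adjoints. It satisfies $\mathcal J_0(\one)=\one$ and $L_0^\dagger\circ\mathcal J_0=(K^\dagger)^{\otimes j}$.

By these identities, the terms that contain $c$ are equal on the two sides of (\ref{var}). It remains to treat $Y_0$. The hypothesis and (\ref{w}) give $\kappa(K)^{|T|}/w_T\leq(1+\nu)^{-k|T|}\leq(1+\nu)^{-j}$. Using Lemma \ref{clone}, 3), we obtain
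\[\tr L_0(\rho)\mathcal J_0(Y_0)^*\mathcal J_0(Y_0)\leq\sum_{T\neq\emptyset}\frac{\|O_T\|_\infty^2}{w_T}\leq(1+\nu)^{-j}\|Y_0\|_\tau^2\leq\tr K^{\otimes j}(\rho)Y_0^*Y_0.\]

For the pair $(W,L)$ we first delete the entries of $Y$ between different branches. This does not increase $\tr W(\rho)Y^*Y$. We then apply the identity map on the common branches and $\mathcal J_0$ on the last one. The resulting map satisfies the hypothesis of Lemma \ref{lift}.

This construction applies to every block of the code. Lemma \ref{lift} and data processing give $I(U;B^n)_{N_1^{\otimes n}}\leq I(U;E^n)_{N_2^{\otimes n}}$. Lemma \ref{conv} with $c=0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{zero}]
By (\ref{IcK}), (\ref{Ic}), and (\ref{unres}), the AVQC $\fI=\fI(K,p,k)$ satisfies
\[C_s^{(\infty)}(\fI)\geq Q_1(\fI)\geq\min_qI_c(\pi,N_q)\geq p\ell-\log\Big(1+\frac d{m+1}\Big).\]

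1) Take $k=1$, $p=\frac13-\frac1\ell$, and $m=\lfloor d/\ell\rfloor$. The function $p/(1-p)$ has slope at least one, so $\alpha_1-\frac p{1-p}\geq\frac1\ell\geq\nu$. Thus Lemma \ref{exact} applies. The bound on $Q_1$ follows from $d/(m+1)\leq\ell$.

2) Take $p=\frac1{12k}$ and $m=\lfloor d/(12k)\rfloor$. Then
\[\nu(1+\nu)^{k-1}+\frac p{1-p}\leq\frac1k\Big(\frac{e^{1/12}}{12}+\frac1{11}\Big)<\frac{0.182}{k}<\frac1{2ek}\leq\alpha_k.\]
Thus Lemma \ref{exact} applies. The bound on $Q_1$ follows from $d/(m+1)\leq12k$.
\end{proof}

\section{Applications}

\subsection{Super-Activation}

The super-activation in \cite{BCDN} combines a symmetrizable AVQC with an insecure one, and shared randomness alone already activates the first factor. In Corollary \ref{super} the two factors are equal. They are not symmetrizable, and shared randomness does not help them. The effect is specific to the letter-by-letter code definition, because it uses entanglement between the factors.

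\begin{proof}[Proof of Corollary \ref{super}]
We apply Lemma \ref{coding} to $\fI\otimes\fI$ with $k=1$, a constant $G$, and the uniform ensemble of the $d^2$ generalized Bell states. The four channels have orthogonal outputs. By (\ref{pure}) and the proof of Theorem \ref{zero}, the receiver's information is at least $\frac23\ell-O(\log\ell)$ for every mixture of them.

On each factor the eavesdropper has the channel $p\tr\oplus\,(1-p)K^c$ in state $1$ and $(p+\gamma)\tr\oplus\,\gamma\,\id$ in state $2$, where $\gamma=(1-p)/2$. She learns nothing if one branch is the trace, since all Bell states have the same marginals. There are three other cases.
\begin{itemize}
\item In state $(1,1)$ the branch $K^c\otimes K^c$ gives her at most $2\log(2+\ell)$ bits, by Lemma \ref{clone}, 2).
\item In states $(1,2)$ and $(2,1)$ she has $K^c$ on one factor and $\id$ on the other with probability $(1-p)\gamma$. This gives her $\ell+I_c(\pi,K^c)\leq\ell+\log(1+\ell)$ bits.
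\item In state $(2,2)$ the branch $\id\otimes\id$ has probability $\gamma^2$ and gives her $2\ell$ bits.
\end{itemize}
Since $(1-p)\gamma=2\gamma^2=\frac29+O(1/\ell)$, her information is at most $\frac29\ell+O(\log\ell)$ in every state. The difference is at least $\frac49\ell-O(\log\ell)$. The product has orthogonal outputs and a branch $\id\otimes\id$ in every state, so it is not $1$-symmetrizable. Lemma \ref{elim} removes the shared randomness.
\end{proof}

\subsection{Further Notes}

Our bounds are stated in terms of the input dimension. The output dimensions of the examples are much larger. Theorem \ref{depth} determines the order of the critical depth. It does not determine the best constant, and we do not claim that its rate is optimal above that depth. For $k\geq2$ the exact zero in Theorem \ref{zero} is proved only for block codes, because the eavesdropper's processing uses the partition. The two-bit bound of Theorem \ref{depth} also covers partitions that depend on the message or on the sender's private randomness.

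\section{Secrecy Capacity of Compound Channels}

\begin{proof}[Proof of Corollary \ref{comp}]
All upper bounds were derived from Lemma \ref{conv}, which holds for compound channels. Every code for an AVQC is also a code for the compound channel. This proves the statement about the examples.

For the lower bounds put $Q=\max_\rho\min_\theta I_c(\rho,N_\theta)$. We may assume that $Q>0$ and that the $N_\theta$ are distinct. Let $\hat\fI$ consist of the channels $N_\theta(\cdot)\otimes|\theta\rangle\langle\theta|$. It has the same complementary channels as $\fI$, and $Q_1(\hat\fI)=Q$. No $N_\theta$ is constant, so a generic pair of states has different outputs under every $N_\theta$. Hence $\hat\fI$ is not $1$-symmetrizable. By Lemma \ref{elim}, deterministic codes of the stated depth achieve the lower bounds on $\hat\fI$.

On the compound channel, the sender first transmits $\lceil\sqrt n\rceil$ copies of each state from a finite set that spans the operators on $A$. The receiver identifies $\theta$ from these outputs with vanishing error and then uses the decoder for $\hat\fI$. The prefix is a product state of length $o(n)$ and is independent of the message. It changes neither the rate, the depth, nor the leakage.
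\end{proof}

\begin{thebibliography}{99}
\bibitem{BCDN} H. Boche, M. Cai, C. Deppe, and J. N\"otzel, Secret message transmission over quantum channels under adversarial quantum noise: secrecy capacity and super-activation, arXiv:1712.05702.
\bibitem{ABBN} R. Ahlswede, I. Bjelakovi\'c, H. Boche, and J. N\"otzel, Quantum capacity under adversarial quantum noise: arbitrarily varying quantum channels, Commun. Math. Phys. 317, 103 (2013).
\bibitem{De} I. Devetak, The private classical capacity and quantum capacity of a quantum channel, IEEE Trans. Inf. Theory 51, 44 (2005).
\bibitem{CWY} N. Cai, A. Winter, and R. W. Yeung, Quantum privacy and quantum wiretap channels, Probl. Inf. Transm. 40, 318 (2004).
\bibitem{DS} I. Devetak and P. W. Shor, The capacity of a quantum channel for simultaneous transmission of classical and quantum information, Commun. Math. Phys. 256, 287 (2005).
\bibitem{Sm} G. Smith, Private classical capacity with a symmetric side channel and its application to quantum cryptography, Phys. Rev. A 78, 022306 (2008).
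\bibitem{LWZG} K. Li, A. Winter, X. Zou, and G. Guo, Private capacity of quantum channels is not additive, Phys. Rev. Lett. 103, 120501 (2009).
\bibitem{SS} G. Smith and J. A. Smolin, Extensive nonadditivity of privacy, Phys. Rev. Lett. 103, 120503 (2009).
\bibitem{Cu} T. Cubitt, D. Elkouss, W. Matthews, M. Ozols, D. P\'erez-Garc\'ia, and S. Strelchuk, Unbounded number of channel uses may be required to detect quantum capacity, Nat. Commun. 6, 6739 (2015).
\bibitem{ES} D. Elkouss and S. Strelchuk, Superadditivity of private information for any number of uses of the channel, Phys. Rev. Lett. 115, 040501 (2015).
\bibitem{ZW1} C. Zhu and X. Wang, Private communication via zero-private-capacity quantum channels, arXiv:2609.10520.
\bibitem{GHE} Uthirakalyani G, P. Halder, and D. Elkouss, Private communication from Pauli channels with no privacy, arXiv:2609.20133.
\bibitem{ER} F. El Ayachi and Z. Rezki, Private-capacity superactivation with fully separable discordant inputs, arXiv:2612.15078.
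\bibitem{BBS} I. Bjelakovi\'c, H. Boche, and J. Sommerfeld, Secrecy results for compound wiretap channels, arXiv:1106.2013.
\bibitem{CW} M. Christandl and A. Winter, Uncertainty, monogamy, and locking of quantum correlations, IEEE Trans. Inf. Theory 51, 3159 (2005).
\bibitem{RB} J. M. Renes and J.-C. Boileau, Conjectured strong complementary information tradeoff, Phys. Rev. Lett. 103, 020402 (2009).
\bibitem{Be} M. Berta, M. Christandl, R. Colbeck, J. M. Renes, and R. Renner, The uncertainty principle in the presence of quantum memory, Nat. Phys. 6, 659 (2010).
\bibitem{HSW} P. Hayden, P. W. Shor, and A. Winter, Random quantum codes from Gaussian ensembles and an uncertainty relation, Open Syst. Inf. Dyn. 15, 71 (2008).
\bibitem{BDL} S. Beigi, N. Datta, and F. Leditzky, Decoding quantum information via the Petz recovery map, J. Math. Phys. 57, 082203 (2016).
\bibitem{TBR} M. Tomamichel, M. Berta, and J. M. Renes, Quantum coding with finite resources, Nat. Commun. 7, 11419 (2016).
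\bibitem{We} R. F. Werner, Optimal cloning of pure states, Phys. Rev. A 58, 1827 (1998).
\bibitem{BHP} K. Br\'adler, P. Hayden, and P. Panangaden, Quantum communication in Rindler spacetime, Commun. Math. Phys. 312, 361 (2012).
\bibitem{HW} P. Hayden and A. Winter, Weak decoupling duality and quantum identification, IEEE Trans. Inf. Theory 58, 4914 (2012).
\bibitem{ZW2} C. Zhu and X. Wang, Quantum incapacity from observable shadows, arXiv:2607.24693.
\bibitem{GTB} O. G\"uhne, G. T\'oth, and H. J. Briegel, Multipartite entanglement in spin chains, New J. Phys. 7, 229 (2005).
\bibitem{BCDN2} H. Boche, M. Cai, C. Deppe, and J. N\"otzel, Classical-quantum arbitrarily varying wiretap channel: common randomness assisted code and continuity, Quantum Inf. Process. 16, 35 (2017), arXiv:1606.01768.
\bibitem{Ch} H.-C. Cheng, Simple and tighter derivation of achievability for classical communication over quantum channels, PRX Quantum 4, 040330 (2023).
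\bibitem{vB} P. van Beek, An application of Fourier methods to the problem of sharpening the Berry--Esseen inequality, Z. Wahrsch. Verw. Gebiete 23, 187 (1972).
\bibitem{Ah} R. Ahlswede, Elimination of correlation in random codes for arbitrarily varying channels, Z. Wahrsch. Verw. Gebiete 44, 159 (1978).
\bibitem{LR} A. Lesniewski and M. B. Ruskai, Monotone Riemannian metrics and relative entropy on noncommutative probability spaces, J. Math. Phys. 40, 5702 (1999).
\end{thebibliography}

\end{document}
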